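# Learning without Local Minima in Radial Basis Function Networks: Half as Many Units as Patterns

Claude

*Autonomous unpublished manuscript*

***Abstract*— Bianchini, Frasconi and Gori proved that the cost of a Gaussian radial basis function (RBF) network has no local minima when the classes are separated by hyperspheres. This paper determines how many hidden units are needed to dispense with that hypothesis. For any $T$ distinct patterns, in any dimension, $\lfloor T/2\rfloor$ units suffice. The cost is then free of suboptimal local minima with respect to all the weights for almost all targets and, with binary targets, for every labelling and almost all weightings of the patterns. In the exceptional cases, a suboptimal minimum can only lie on a plateau which has an exit. The number $\lfloor T/2\rfloor$ cannot be lowered. Moreover, in dimension at least two, a single pattern on the wrong side of the hypersphere can raise the required number of units from one to $\lfloor (T-1)/2\rfloor$.**

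***Keywords*— Error surfaces, hybrid learning, local minima, pattern recognition, radial basis functions.**

## I. Introduction

Guarantees against local minima in neural networks are usually of two kinds. Some restrict the data and hold for small networks, while others accept any data and require many hidden units.

A result of the first kind was obtained by Gori and Tesi [10] for linearly separable patterns. Bianchini, Frasconi and Gori [1] carried it over to RBF networks with trainable centers and widths. Their main theorem excludes local minima when the targets are binary and each class is separated from the others by a hypersphere. It leaves open what happens when separation fails, or when the targets are real numbers.

Results of the second kind go back to Poston *et al.* [16] and Yu and Chen [20], and ask for about one hidden unit for each of the $T$ patterns. At that size, nondegenerate minima are optimal [15], and there are no spurious valleys [18] or suboptimal basins [12]. Local minima in the usual sense may nevertheless survive: Ding, Li and Sun [4] found them in arbitrarily wide sigmoidal networks, for a set of targets of positive measure. Guarantees for smaller networks have been obtained by modifying the problem or restricting the claim. They concern, for instance, differentiable minima of piecewise linear networks with injected noise [17], a special region of the weight space [21], or a network augmented by a penalized exponential unit [13].

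We show that, for the RBF networks of [1], the critical number of units is exactly $\lfloor T/2\rfloor$. The analysis covers degenerate minima and makes no assumption on the position of the patterns. We also show that the hypersphere condition does not degrade gradually, since one exceptional pattern can make a problem essentially as demanding as the worst one. We know of no earlier guarantee for these networks on arbitrary patterns with substantially fewer units than patterns.

Some ingredients are borrowed. The treatment of an exponential unit with null output weight follows Liang *et al.* [13]. Sliding along a linear dependence until an output weight vanishes is a device used in [11,18]. The curvature matrix of a single unit appears in the studies of duplicated neurons by Fukumizu and Amari [8] and Ding, Li and Sun [5]. The perturbation by a test function in the proof of Theorem 1 is modelled on viscosity arguments [3].

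## II. A Vectorial Formulation with Exponential Units

We specify the same three entities as in [1].

1) Network $\mathcal N$.

In the architecture of [1], every output has its own group of hidden units. The cost is therefore a sum of terms with disjoint sets of weights, and it is enough to study one output fed by $n\ge1$ units. Its activation on the input $x\in R^d$ is

$$a(x)=b+\sum_{j=1}^n w_j\exp\big(-\|x-c_j\|^2/\sigma_j^2\big).$$

All of $b,w_j,c_j,\sigma_j$ are trained. A hidden bias only rescales $w_j$ and is omitted. The output is $f(a(x))$, where $f$ is either the logistic function, as in [1], or the identity, as in [14].

Expanding the squares gives

$$a=b+\sum_{j=1}^n u_jg_j,\qquad g_j=e^{\theta_j},\qquad \theta_j(x)=\alpha_j'x-\beta_j\|x\|^2, \tag{1}$$

with $\alpha_j=2c_j/\sigma_j^2$, $\beta_j=1/\sigma_j^2$ and $u_j=w_j\exp(-\|c_j\|^2/\sigma_j^2)$. Thus $\theta_j$ ranges over an open half of the linear space

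$$\mathcal Q\doteq\mathrm{span}\{x_1,\dots,x_d,\|x\|^2\}.$$

The passage to the weights $p=(b,u,\theta)$ is continuous and open, so it preserves local minima in both directions.

2) Learning Environment $\mathcal L_e$.

It consists of $T$ distinct patterns $X(t)\in R^d$, with targets $y_t\in R$ and coefficients $\gamma_t>0$. An integer coefficient represents a repeated pattern. The targets are called *binary* when $f$ is logistic and all $y_t\in\{0,1\}$. In that case $s_t=2y_t-1$ is the *label* of pattern $t$.

3) Cost Index.

$$E(p)\doteq\frac12\sum_{t=1}^T\gamma_t\,[\,y_t-f(a(X(t)))\,]^2. \tag{2}$$

The cost of [1] has binary targets and $\gamma_t=1$. Local minima are taken at finite weights and need not be strict. A minimum is *nondegenerate* if its Hessian is positive definite.

The following notation is used throughout.

1. A function of $x$ is identified with its *trace*, the vector of its values on the patterns. Products are componentwise, and $\langle\cdot,\cdot\rangle$ is the scalar product of $R^T$.
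2. $A(p)\in R^T$ is the trace of the activation.
3. $\rho(p)$ is the rank of the hidden traces $g_1,\dots,g_n$.
4. The *delta trace* $r\in R^T$ is the gradient of (2) with respect to $A$:

$$r_t=\gamma_t\,[f(A_t)-y_t]\,f'(A_t). \tag{3}$$

Since $f'>0$, we have $r=0$ if and only if $E=0$.

## III. Optimal Learning for Arbitrary Patterns

The first result limits the size of any network which has a local minimum of positive cost.

**Theorem 1** For every learning environment, a local minimum $p$ with $E(p)>0$ satisfies

$$n+\rho(p)\le T-2. \tag{4}$$

Proof: see the Appendix. □

If the hidden traces are independent, (4) reads $T\ge 2n+2$. We shall prove that, generically, they are independent at every local minimum of positive cost. This leads to the main result.

**Theorem 2** Let the $T$ patterns be distinct, and let $n\ge\lfloor T/2\rfloor$.

1. For every choice of binary targets, and all $\gamma$ outside a closed set of measure zero, $E$ has no local minima.
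2. For every $\gamma$, and all targets $y\in R^T$ outside a closed set of measure zero, every local minimum has null cost.
3. For every $\gamma$ and $y$, any local minimum of positive cost is joined to a point which is not a local minimum by a segment of constant cost. Only the output weights vary along the segment.
4. For every $\gamma$ and $y$, let $\bar E(\theta)=\inf_{b,u}E(b,u,\theta)$. Every local minimum of $\bar E$ at which this infimum is attained has null cost. For linear outputs, the infimum is always attained.

Proof: see the Appendix. □

The next theorem shows that fewer units do not suffice, even for patterns which are almost separated.

**Theorem 3** Let $n,d\ge1$ and $T\ge 2n+d+1$. There is a learning environment of $T$ patterns in $R^d$, with binary targets, such that:

1. $E$ has a nondegenerate local minimum which is not global;
2. if $d\ge2$, the two classes are separated by a hypersphere once one pattern is removed.

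The suboptimal minimum persists under small changes of the patterns, the coefficients and the targets.

Proof: see the Appendix. □

We now discuss the scope of these results.

*1) The threshold is exact in every dimension:* Place the example for $d=1$ on a coordinate axis of a larger space. By (1), the cost does not depend on the additional components of the $\alpha_j$, so the minimum survives, and no path of constant cost leads out of the set of local minima. The condition $T\ge2n+2$ is the same as $n<\lfloor T/2\rfloor$. Hence statements 1–3 of Theorem 2 fail for every smaller $n\ge 1$. Restricting to generic patterns could save at most $d/2$ units.

*2) Relationship with the hypersphere condition:* With binary targets, $r_t$ has the sign of $-s_t$. If a function $q\in R+\mathcal Q$ has the sign of $s_t$ on the patterns, then $\langle r,g_1q\rangle<0$, and Lemma 1 below excludes local minima for every $n\ge1$. This is the argument of [1]. For each class one may therefore use either hypersphere separation or $\lfloor T/2\rfloor$ units.

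No useful intermediate bound can be based on the number of exceptional patterns. The planar example, placed in any $R^d$ with $d\ge 2$, has only one, and it exists for every $n<\lfloor (T-1)/2\rfloor$. If $T$ is allowed to be larger, the example can be realized with all $\gamma_t=1$, as shown at the end of the Appendix.

*3) Targets:* The existence of a null cost solution, assumed in [1], is not a hypothesis here. For binary targets $\inf E=0$ holds automatically when $n\ge\lfloor T/2\rfloor$, since a narrow unit can be placed on each pattern of the smaller class. Statement 2 also covers function approximation and non-asymptotic targets, which are known to create local minima even for separable patterns [2].

*4) Exceptional environments:* We do not prove that the exceptional sets in statements 1 and 2 are empty, nor that they avoid a prescribed choice such as $\gamma_t=1$ with binary targets. For such a choice the guarantees are (4) and statements 3 and 4. Any remaining minimum then has redundant hidden units and is not strict. With binary targets, an arbitrarily small random change of $\gamma$ removes all such minima with probability one.

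*5) Hybrid learning:* Statement 4 concerns schemes which compute the output weights by least squares and optimize the centers and widths on the resulting cost. This is variable projection [9]. Dus [7] excludes suboptimal minima of that cost under a spanning assumption on the derivatives of the hidden outputs, required at every configuration. For RBF networks, counting the units is enough, and there are no exceptional targets.

*6) The role of the widths:* Stationarity with respect to $\beta_j$ gives $\sum_i\langle r,g_jx_i^2\rangle=0$. The curvature matrix $[u_j\langle r,g_jx_ix_k\rangle]_{i,k}$ thus has null trace and cannot be positive definite. Each unit then offers two directions of nonpositive curvature, one for its center and one for its output weight. This is the origin of the factor $1/2$. Theorems 1 and 2 remain valid if the widths are confined to an open interval.

## IV. Conclusions

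For Gaussian RBF networks with trainable widths, separation by hyperspheres can be replaced by the condition $n\ge\lfloor T/2\rfloor$, in the sense made precise by Theorem 2. The bound is optimal, and it remains so to within one unit for environments with a single exceptional pattern. It is open whether plateaus of suboptimal minima actually occur above the threshold. As in [1], the results concern finite weights and do not exclude slow learning caused by saturation.

## Appendix

We first replace local minimality by an inequality which involves only the network. Theorem 1 then follows by counting directions of negative curvature, after a perturbation which removes degeneracies. Lemmas 3 and 4 show that dependent hidden traces are exceptional, which gives Theorem 2. Lemma 5 supplies the examples for Theorem 3.

A pair $(p_0,r)$ with $r\ne0$ is called a *trap* if, for some $C>0$,

$$F(p)\doteq\langle r,A(p)-A(p_0)\rangle+C\|A(p)-A(p_0)\|^2\ge0 \tag{5}$$

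for all $p$ near $p_0$. The *order* $K_j$ of unit $j$ is the least degree of a polynomial $h$ with $\langle r,g_jh\rangle\neq0$. Since the patterns are distinct, interpolation gives $K_j\le T-1$.

**Lemma 1** A local minimum of positive cost, together with its delta trace, is a trap. At any trap, all $u_j$ are nonzero and

$$\langle r,1\rangle=\langle r,g_j\rangle=\langle r,g_jq\rangle=0\qquad\forall j,\ \forall q\in\mathcal Q. \tag{6}$$

Proof: The first claim is Taylor's formula for (2) as a function of $A$.

At a trap, $F$ is stationary, so $\langle r,1\rangle=\langle r,g_j\rangle=u_j\langle r,g_jq\rangle=0$. Suppose $u_j=0$. A small change of $\theta_j$ leaves $A$ unchanged and gives another minimum of $F$. Hence $\langle r,e^\theta\rangle=0$ for all $\theta$ near $\theta_j$. The functions $\alpha\mapsto e^{\alpha'X(t)}$ are linearly independent on every open set, so $r=0$, a contradiction. □

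For a quadratic form $M(v)$, we write $M(v,v^*)$ for the associated symmetric bilinear form.

**Lemma 2** Let $M$ be negative definite on a subspace of dimension $n$. If $c>0$ and $cM(e)>-1$, then $M(v)+cM(e,v)^2$ is also negative definite on a subspace of dimension $n$.

Proof: The linear map $Sv=v+cM(e,v)e$ has determinant $1+cM(e)>0$, and

$$M(Sv)=M(v)+c\,[2+cM(e)]\,M(e,v)^2\ge M(v)+cM(e,v)^2.$$

Take the inverse image under $S$ of the given subspace. □

**Theorem 1: Proof.**

Let $(p_0,r)$ be a trap, and suppose $n+\rho(p_0)\ge T-1$. After increasing $C$, there is an open neighborhood $N$ of $p_0$ on which $F\ge\|A-A(p_0)\|^2$ and $\rho\ge\rho(p_0)$. The zero set of $F$ in $N$ is

$$Z=\{p\in N:A(p)=A(p_0)\},$$

and each of its points forms a trap with $r$.

*Step 1: a test function.* Choose $p^*\in Z$ minimizing $\sum_jK_j$. Orders cannot increase under small changes of $p$, so every $K_j$ is constant on $Z$ near $p^*$. By the definition of $K_j$, there is a monomial $h_j$ of degree $K_j-1$ such that

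$$\chi_j(\theta_j)\doteq\langle r,e^{\theta_j}h_j\rangle$$

vanishes on $Z$ near $p^*$, while $\nabla_\alpha\chi_j(\theta_j^*)\ne0$. Set

$$\psi=\sum_j\big[\Lambda\chi_j^2-\|\alpha_j-\alpha_j^*\|^2-(\beta_j-\beta_j^*)^2\big].$$

Both $\psi$ and $\nabla\psi$ vanish at $p^*$. Let $P$ be the Hessian of $\psi$ at $p^*$ with respect to $(\alpha_1,\dots,\alpha_n)$. It is block diagonal. Fix $\Lambda$ so large that every block has trace at least $2d$.

*Step 2: perturbation.* Choose a set $I$ of $\rho(p^*)$ units whose traces are independent at $p^*$. Freeze $b$ and the $u_j$ with $j\notin I$. Let $\mathcal B$ be a small closed ball about $p^*$ in the remaining variables. On $Z\cap\mathcal B$ we have $\psi\le0$. Equality forces $\theta=\theta^*$, and then $p=p^*$ by independence.

For $\epsilon>0$, let $p_\epsilon$ minimize $F-\epsilon\psi$ on $\mathcal B$. Then $0\le F(p_\epsilon)\le\epsilon\psi(p_\epsilon)$. Every limit point as $\epsilon\to0$ therefore lies in $Z$ and has $\psi\ge0$. Hence $p_\epsilon\to p^*$, and $p_\epsilon$ is interior for small $\epsilon$.

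From now on $u_j$ and $g_j$ are evaluated at $p_\epsilon$. Put $r_\epsilon=r+2C[A(p_\epsilon)-A(p_0)]$, which tends to $r$. Since $\nabla\psi(p_\epsilon)\to0$ and $u_j^*\neq0$, stationarity gives

$$\langle r_\epsilon,g_j\rangle=0\quad(j\in I),\qquad \langle r_\epsilon,g_jq\rangle=o(\epsilon)\quad(\text{all } j,\ q\in\mathcal Q). \tag{7}$$

Consider a unit vector $\xi=(\dot u,v)\in R^I\times R^{dn}$, where $v_j$ is the variation of $\alpha_j$. The first variation of $A$ is

$$J\xi=\sum_{j\in I}\dot u_jg_j+\sum_ju_jg_j\,v_j'x .$$

Define

$$M_\epsilon(v)=\sum_ju_j\langle r_\epsilon,g_j(v_j'x)^2\rangle-\epsilon P(v)+\epsilon\|v\|^2 .$$

The mixed terms $\dot u_j\langle r_\epsilon,g_jv_j'x\rangle$ are $o(\epsilon)$ by (7). The second order condition at $p_\epsilon$ thus reads, uniformly in $\xi$,

$$0\le2C\|J\xi\|^2+M_\epsilon(v)-\epsilon\|v\|^2+o(\epsilon). \tag{8}$$

By (7) with $q=\|x\|^2$, each diagonal block of $M_\epsilon$ has trace at most $-\epsilon d+o(\epsilon)$. Consequently $M_\epsilon$ is negative definite on a subspace of dimension $n$.

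*Step 3: a plane of output variations.* Let $m_i=\sum_ju_j^*\langle r,g_j^*x_i^2\rangle$. By (6), $\sum_im_i=0$, and $m_i=0$ whenever $x_i$ is constant on the support of $r$. That support contains at least two patterns, because $\langle r,1\rangle=0$. We can therefore fix a coordinate $x_i$ which is not constant on it and has $m_i\ge0$.

The vectors $r$ and $rx_i$ are independent. Hence $U_\epsilon=\mathrm{span}\{r_\epsilon,r_\epsilon x_i\}$ is a plane, and the Gram matrix of these generators has a bounded inverse. Let $e\in R^{dn}$ consist of $n$ copies of the $i$th coordinate vector. By (7),

$$\langle r_\epsilon,J\xi\rangle=o(\epsilon),\qquad\langle r_\epsilon x_i,J\xi\rangle=M_\epsilon(e,v)+O(\epsilon).$$

So there is a constant $c>0$, independent of $\epsilon$, such that

$$J\xi\in U_\epsilon\ \Rightarrow\ 2C\|J\xi\|^2\le cM_\epsilon(e,v)^2+O(\epsilon^2). \tag{9}$$

*Step 4: counting.* Since $M_\epsilon(e)\to m_i\ge0$, Lemma 2 gives an $n$-dimensional space $V_\epsilon$ on which $M_\epsilon(v)+cM_\epsilon(e,v)^2\le0$. The space $R^I\times V_\epsilon$ has dimension at least $T-1$, whereas $U_\epsilon$ has codimension $T-2$. It therefore contains a unit vector $\xi_\epsilon=(\dot u_\epsilon,v_\epsilon)$ with $J\xi_\epsilon\in U_\epsilon$.

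From (8) and (9) we get $\epsilon\|v_\epsilon\|^2\le o(\epsilon)$, so $v_\epsilon\to0$. Then (9) gives $J\xi_\epsilon\to0$. A limit point $\dot u$ of $\dot u_\epsilon$ is thus a unit vector with $\sum_{j\in I}\dot u_jg_j^*=0$. This contradicts the choice of $I$. □

**Lemma 3** Let $(p_0,r)$ be a trap. Suppose that a linear subspace $\Omega\subset R^T$ and a constant $C$ have the following properties.

(a) For $p$ near $p_0$, the difference $\Delta=A(p)-A(p_0)$ satisfies $\langle r,\Delta\rangle+C\,\mathrm{dist}(\Delta,\Omega)^2\ge0$.

(b) If $h$ is a polynomial of degree less than $K_j$, and $\langle r,g_jhq\rangle=0$ for all $q\in\mathcal Q$, then $g_jh\in\Omega$.

Then $\rho(p_0)=n$.

Proof: Suppose $\sum_j\lambda_ju_jg_j=0$ with $\lambda\ne0$, and write $\mu_j(h)=u_j\langle r,g_jh\rangle$. The Hessian of $F$ for variations $q_j\in\mathcal Q$ of the exponents is

$$2C\Big\|\sum_ju_jg_jq_j\Big\|^2+\sum_j\mu_j(q_j^2),$$

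and it is positive semidefinite. Taking $q_j=\lambda_jq$ cancels the first term, so

$$\sum_j\lambda_j^2\mu_j(q^2)\ge0\qquad\forall q\in\mathcal Q. \tag{10}$$

For $q=x_1,\dots,x_d$, the left sides add up to zero by (6). Each is therefore zero, and $(\lambda_jx_i)_j$ lies in the kernel of the Hessian. It follows that

$$\lambda_j\ne0\ \Rightarrow\ \mu_j(x_iq)=0\qquad\forall i,\ \forall q\in\mathcal Q. \tag{11}$$

By (10) with $q=\|x\|^2$, we can fix $j$ with $\lambda_j\ne0$ and $m\doteq\mu_j(\|x\|^4)\ge0$. By (6) and (11), its order $K=K_j$ is at least 3.

Add $\tau\alpha'x+\tau^2\kappa\|x\|^2$ to $\theta_j$, with $\alpha\in R^d$ and $\kappa\in R$ fixed and $\tau\to0^+$. Expand

$$\exp(\tau\alpha'x+\tau^2\kappa\|x\|^2)=\sum_{k\ge0}\tau^kh_k,$$

where $h_k$ is homogeneous of degree $k$ in $x$. Then

$$\Delta=u_jg_j\sum_{k\ge1}\tau^kh_k,\qquad\langle r,\Delta\rangle=\tau^K\mu_j(h_K)+O(\tau^{K+1}).$$

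We claim that

$$\mu_j(h_K)\ge0\qquad\forall\alpha,\kappa. \tag{12}$$

- If $K=3$, then $g_jh_1\in\Omega$ by (11) and (b). The squared distance in (a) is $O(\tau^4)$, and (12) follows.
- If $K\ge5$, then $g_jh_k\in\Omega$ for $k\le K-3$ by (b). The squared distance is $O(\tau^{2K-4})=o(\tau^K)$, and (12) follows.
- If $K=4$, fix $\alpha$ and put $\phi(\kappa)=\mu_j(h_4)$. Then $\phi'=\mu_j(h_2\|x\|^2)$ and $\phi''=m$. Since $g_jh_1\in\Omega$, (a) gives
$$\phi(\kappa)+C\,\mathrm{dist}(u_jg_jh_2,\Omega)^2\ge0.$$
By (b), the distance vanishes wherever $\phi'=0$. If $m>0$, the minimum of $\phi$ is therefore nonnegative. If $m=0$, then $g_j\|x\|^2\in\Omega$ by (b), and the distance does not depend on $\kappa$. The affine function $\phi$ is then bounded below, so $\phi'\equiv0$ and again $\phi\ge0$.

Now take $\kappa=-1/2$, and let $\alpha$ be a standard Gaussian vector. The mean of $\exp(\tau\alpha'x-\tau^2\|x\|^2/2)$ is 1, so $h_K$ has mean zero. By (12), the polynomial $\alpha\mapsto\mu_j(h_K)$ vanishes identically. So does its part of degree $K$, which is $\mu_j((\alpha'x)^K)/K!$. The powers $(\alpha'x)^K$ span the homogeneous polynomials of degree $K$, and this contradicts the definition of $K$. □

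A set or map is called *definable* if it is described by a first order formula over the reals involving polynomials and the exponential function. By Wilkie's theorem [19], these sets form an o-minimal structure. We use the following standard consequences [6, Chs. 3, 4, 6, 7].

- A definable set is a finite union of $C^1$ cells, each definably diffeomorphic to an open box. Its closure has the same dimension as the set itself.
- A definable surjection has a definable right inverse.
- A definable map on an open set is $C^1$ on a dense open subset.

**Lemma 4** The set

$$\mathcal D=\{(A(p),r):\ (p,r)\text{ is a trap and }\rho(p)<n\}\subset R^{2T}$$

is definable, and is a countable union of $C^1$ manifolds of dimension less than $T$.

Proof: Definability is clear from (5). Let $N$ be an open ball of the weight space with rational center and radius, and let $C$ be a positive integer. Let $W$ be the set of traps $(p,r)$ with $p\in N$ and $\rho(p)<n$ for which (5) holds throughout $N$ with this $C$. There are countably many such definable sets, and their images under $(p,r)\mapsto(A(p),r)$ cover $\mathcal D$.

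Suppose one image has dimension at least $T$. By the facts above, there is a definable $C^1$ map $\zeta\mapsto(p(\zeta),r(\zeta))\in W$, on an open set $U\subset R^T$, such that $\zeta\mapsto(A(p(\zeta)),r(\zeta))$ is an immersion. Shrink $U$ so that the orders $K_j$ and the rank $k$ of $dr$ are constant, and so that $r(U)$ is a $k$-dimensional manifold.

Fix $\zeta_0\in U$, with corresponding trap $(p_0,r_0)$. Let $\Omega$ be the orthogonal complement of the tangent space of $r(U)$ at $r_0$. We verify the hypotheses of Lemma 3.

By (6), $\langle r,A\rangle=0$ and $\langle r,dA\rangle=0$ on $U$. Hence $\langle dr,A\rangle=0$. Thus $A$ maps the fiber $\{\zeta:r(\zeta)=r_0\}$ into $\Omega$. On that fiber $A$ is an immersion, and both the fiber and $\Omega$ have dimension $T-k$. The image of the fiber therefore contains a neighborhood of $A(p_0)$ in $\Omega$.

For $p$ near $p_0$, the orthogonal projection of $A(p)$ on $\Omega$ is consequently equal to $A(p(\zeta))$ for some $\zeta$ in the fiber. Write (5) for the trap $(p(\zeta),r_0)$ at the point $p\in N$. Since $\langle r_0,A(p(\zeta))\rangle=\langle r_0,A(p_0)\rangle=0$ and $A(p_0)\in\Omega$, the result is (a).

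If $\deg h<K_j$, then $\langle r,g_jh\rangle=0$ throughout $U$. Differentiation gives

$$\langle dr,g_jh\rangle=-\langle r,g_jh\,d\theta_j\rangle ,$$

and $d\theta_j$ takes values in $\mathcal Q$. This proves (b). Lemma 3 now gives $\rho(p_0)=n$, contrary to the definition of $W$. □

**Theorem 2: Proof.**

We have $2n\ge T-1$. By Theorem 1, a local minimum of positive cost has $\rho<n$, so its pair $(A,r)$ belongs to $\mathcal D$.

For binary targets the cost is always positive, and (3) gives

$$\gamma_t=\frac{r_t}{[f(A_t)-y_t]f'(A_t)}.$$

For fixed $\gamma$ and real targets, it gives

$$y_t=f(A_t)-\frac{r_t}{\gamma_tf'(A_t)}.$$

In either case the exceptional vectors lie in the image of $\mathcal D$ under a smooth definable map into $R^T$. By Lemma 4, this image is a definable set of measure zero. Its dimension is less than $T$, so its closure has measure zero too. This proves statements 1 and 2.

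For statement 3, choose $\lambda\ne0$ with $\sum_j\lambda_jg_j=0$, and move $u$ along the line of direction $\lambda$ until a component vanishes. The vectors $A$ and $r$ do not change. By Lemma 1, the end point is not a local minimum.

For statement 4, let $\theta$ be a local minimum of $\bar E$. Every pair $(b,u)$ attaining the infimum gives a local minimum of $E$. If the cost were positive, the segment of statement 3 would consist of such pairs, including its end point, which is impossible. □

For binary targets, the cost is $\sum_t\gamma_t\ell(s_tA_t)$, where $\ell(m)=f(-m)^2/2$. Direct computation gives

$$\ell'<0,\qquad\ell''(m)=|\ell'(m)|\,[3f(m)-1]. \tag{13}$$

When $d=1$ and all $u_j>0$, we write $a=b+\sum_je^{\varphi_j}$, where each $\varphi_j$ is a quadratic polynomial with negative leading coefficient. We use $b$ and the coefficients of the $\varphi_j$ as weights.

**Lemma 5** For every $n\ge0$, there is an environment of $2n+2$ patterns on the line with the following properties. The labels alternate, and the leftmost pattern is 0, with label $+1$ and coefficient 1. The cost has a nondegenerate local minimum with all $u_j>0$ and $a(0)<0$. If $n\ge1$, the second pattern from the left has coefficient less than $1/4$.

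Proof: For $n=0$, take the patterns 0 and 1 with coefficients 1 and 2. The minimum is at $f(b)=1/3$.

Assume the claim for $n$, and rescale the line so that the second pattern is 1. Denote the weights, cost and activation of this network by $p$, $E$ and $a_p$, and its minimum by $p_0$. Let $r_0(p)<0<r_1(p)$ be the deltas of the patterns 0 and 1. We shall insert a pattern $\eta\in(0,\frac12)$ with label $-1$, the pattern $\frac12$ with label $+1$, and one unit.

*Choice of $\eta$.* Let $\omega_0,\omega_\eta,\omega_{1/2},\omega_1$ be the coefficients of the third divided difference on $0,\eta,\frac12,1$. Their signs are $-,+,-,+$. Put $G=-a_{p_0}(\eta)$, which has a positive limit as $\eta\to0$. On polynomials $k$ of degree at most two, define

$$B(k)=\sum_x\omega_xk(x)^2+\tfrac12G\,\omega_\eta k(\eta)^2 .$$

For $k=(x-\frac12)[k_1(x-\eta)+k_0]$, one finds

$$B(k)=(\tfrac12-\eta)k_1^2+2k_0k_1+\frac{G(\frac12-\eta)}{2\eta(1-\eta)}\,k_0^2 .$$

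Fix $\eta$ so small that $G>0$ and $B$ is positive definite on $\{k:k(\frac12)=0\}$.

*The new unit.* Choose an affine function $\varphi$ with $r_0(p_0)e^{\varphi(0)}=\omega_0$ and $r_1(p_0)e^{\varphi(1)}=\omega_1$. Add the unit

$$\delta\exp[\varphi(x)+\Lambda x(1-x)+h(x)],$$

whose weights are the coefficients of a small quadratic $h$. The constant $\delta$ is chosen so that, for $h=0$, the unit equals $G$ at $\eta$. Let $H$ be its value at $\frac12$ for $h=0$. As $\Lambda\to\infty$, we have $\delta\to0$ and $H\to\infty$, and the unit is $o(\delta)$ on the patterns greater than 1.

Give $\eta$ the coefficient $\delta\gamma^*$, where $\gamma^*$ is chosen so that $L(a)=\gamma^*\ell(-a)$ satisfies $L'(0)G=\omega_\eta$. By (13), $L''(0)G^2=\frac12G\omega_\eta$. The coefficient of $\frac12$ will be fixed last. For now, write its delta as $\delta\nu/H$, with $\nu$ unknown.

*Stationarity.* We solve for $(p,h,\nu)$ subject to $h(\frac12)=0$. Divide the equations for the new unit by $\delta$. As $\Lambda\to\infty$, the stationarity equations converge, locally in $C^1$, to $\nabla E(p)=0$ together with

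$$\sum_{x\in\{0,1\}}r_x(p)e^{\varphi(x)+h(x)}k(x)+L'\big(a_p(\eta)+Ge^{h(\eta)}\big)Ge^{h(\eta)}k(\eta)+\nu k(\tfrac12)=0$$

for all $k$ of degree at most two. The point $(p_0,0,\omega_{1/2})$ solves this system, because third divided differences annihilate quadratics.

The Jacobian there is block triangular. One diagonal block is $E''(p_0)$. The other sends $(\dot h,\dot\nu)$ to the functional $k\mapsto B(\dot h,k)+\dot\nu k(\frac12)$. If that functional is zero, the choice $k=\dot h$ gives $\dot h=0$, and then $\dot\nu=0$. The Jacobian is thus invertible.

For large $\Lambda$, the actual equations therefore have a solution tending to $(p_0,0,\omega_{1/2})$. Since $\nu<0$, there is a positive coefficient for the pattern $\frac12$ which produces the delta $\delta\nu/H$. With this coefficient we have a stationary point.

*The Hessian.* In the direction $(\dot p,k)$, where $k$ now ranges over all quadratics, the Hessian equals

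$$E''(p_0)(\dot p)+\delta B(k)+D\,\big[Hk(\tfrac12)+O(\|\dot p\|)\big]^2$$

up to an error $o(1)\|\dot p\|^2+O(\delta)\|\dot p\|\|k\|+o(\delta)\|k\|^2$. Here $D$ is the second derivative of the cost of the pattern $\frac12$ with respect to its activation. That activation tends to $+\infty$, so (13) gives $\delta|\nu|/H\le D\le2\delta|\nu|/H$. The third term is therefore at least

$$\tfrac12\delta|\nu|Hk(\tfrac12)^2-o(1)\|\dot p\|^2 .$$

Since $H\to\infty$, the form $B(k)+\frac12|\nu|Hk(\frac12)^2$ is uniformly positive definite for large $\Lambda$. The error is $o(\|\dot p\|^2+\delta\|k\|^2)$, so the Hessian is positive definite.

Finally, the labels still alternate, $a(0)$ remains negative, and the coefficient $\delta\gamma^*$ of the new second pattern tends to zero. □

**Theorem 3: Proof.**

*The case $d=1$.* Take the environment of Lemma 5. At its local minimum $a(0)<0$, so the cost exceeds $\ell(0)=1/8$.

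For comparison, let one unit cover the three leftmost patterns, and let each of the other $n-1$ units cover one of the remaining positive patterns. A Gaussian can be made arbitrarily large on the patterns it covers and arbitrarily small on the rest. With a large negative bias, the errors on all patterns except the second then tend to zero. The second has coefficient less than $1/4$, so the cost falls below $1/8$. Hence the minimum is not global.

*The case $d\ge2$.* Let $z_t$, $r_t$, $E$ and $p_0=(b,\varphi_1,\dots,\varphi_n)$ refer to the one-dimensional example. Write $x=(z,\tilde x)$ with $\tilde x\in R^{d-1}$. Unit $j$ becomes

$$\exp\big[\varphi_j(z)+\tilde\alpha_j'\tilde x-\beta_j\|\tilde x\|^2\big],$$

where $-\beta_j$ is the leading coefficient of $\varphi_j$, and $\tilde\alpha_j$ collects the new weights.

Move pattern $t$ to $(z_t,\epsilon s_t\mathbf 1)$, where $\mathbf 1=(1,\dots,1)'$. Add the $d-1$ patterns $(0,e_i)$, where the $e_i$ are the coordinate vectors, each with label $-1$ and coefficient $\epsilon\gamma^*$. The constant $\gamma^*$ will be chosen anew. With $L(a)=\gamma^*\ell(-a)$, the cost is $E(p)+\epsilon V(p,\tilde\alpha)+O(\epsilon^2)$ locally in $C^2$, where

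$$V(p_0,\tilde\alpha)=\sum_{i=1}^{d-1}\Big[-\sum_jm_j\tilde\alpha_{ji}+L\Big(b+\sum_jC_je^{\tilde\alpha_{ji}}\Big)\Big],$$

with $m_j=\sum_t|r_t|e^{\varphi_j(z_t)}>0$ and $C_j=e^{\varphi_j(0)-\beta_j}$.

We have $b<a(0)<0$. Choose $\gamma^*$ so that $L'(0)|b|=\sum_jm_j$, and $\tilde\alpha$ so that $L'(0)C_je^{\tilde\alpha_{ji}}=m_j$. The argument of $L$ is then zero, and $\nabla_{\tilde\alpha}V=0$. The Hessian of each bracket is $\mathrm{diag}(m_j)$ plus a positive semidefinite matrix, because $L''(0)>0$.

Apply the implicit function theorem to the gradient, with its $\tilde\alpha$-components divided by $\epsilon$. For small $\epsilon$ it gives a nearby stationary point. The Hessian there has diagonal blocks $E''+o(1)$ and $\epsilon[V_{\tilde\alpha\tilde\alpha}+o(1)]$, and off-diagonal blocks $O(\epsilon)$. It is therefore positive definite. A fixed configuration of lower cost in the one-dimensional example, extended by $\tilde\alpha=0$, still has lower cost for small $\epsilon$. This proves statement 1.

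The linear function $\tilde x_1-\frac1d\sum_{i\ge2}\tilde x_i$ has strictly the sign of the label on every pattern except $(0,e_1)$. A sufficiently large hypersphere therefore separates the remaining patterns, which proves statement 2.

So far $T=2n+d+1$. Nondegeneracy and suboptimality persist under perturbations of the cost which are locally small in $C^2$. This gives the stability assertion. It also allows further patterns to be added, on the correct side of the hypersphere if $d\ge2$, with small coefficients. □

Remark: The argument for $d\ge2$ is unaffected if the coefficients of the original $2n+2$ patterns are changed by $O(\epsilon)$. They may thus be rounded to integer multiples of $\epsilon\gamma^*$. After the cost is divided by $\epsilon\gamma^*$, the exceptional pattern has coefficient 1 and all coefficients are integers. Replacing repeated patterns by distinct nearby ones gives, for every $n$, an example with all $\gamma_t=1$ and one exceptional pattern.

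## References

[1] M. Bianchini, P. Frasconi, and M. Gori, "Learning without local minima in radial basis function networks," *IEEE Transactions on Neural Networks*, vol. 6, no. 3, pp. 749–756, 1995.

[2] M. Brady, R. Raghavan, and J. Slawny, "Back propagation fails to separate where perceptrons succeed," *IEEE Transactions on Circuits and Systems*, vol. 36, pp. 665–674, 1989.

[3] M. Crandall, H. Ishii, and P.-L. Lions, "User's guide to viscosity solutions of second order partial differential equations," *Bulletin of the American Mathematical Society*, vol. 27, pp. 1–67, 1992.

[4] T. Ding, D. Li, and R. Sun, "Sub-optimal local minima exist for neural networks with almost all non-linear activations," arXiv:1911.01413, 2019.

[5] T. Ding, D. Li, and R. Sun, "A geometric characterization of the stationary plateau for two-layer neural networks," arXiv:2606.04327, 2026.

[6] L. van den Dries, *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

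[7] M. Dus, "Grassmannian geometry and global convergence of variable projection for neural networks," arXiv:2601.22897, 2026.

[8] K. Fukumizu and S. Amari, "Local minima and plateaus in hierarchical structures of multilayer perceptrons," *Neural Networks*, vol. 13, pp. 317–327, 2000.

[9] G. Golub and V. Pereyra, "The differentiation of pseudo-inverses and nonlinear least squares problems whose variables separate," *SIAM Journal on Numerical Analysis*, vol. 10, pp. 413–432, 1973.

[10] M. Gori and A. Tesi, "On the problem of local minima in backpropagation," *IEEE Transactions on Pattern Analysis and Machine Intelligence*, vol. 14, no. 1, pp. 76–86, 1992.

[11] B. Haeffele and R. Vidal, "Global optimality in neural network training," in *IEEE Conference on Computer Vision and Pattern Recognition*, 2017.

[12] D. Li, T. Ding, and R. Sun, "On the benefit of width for neural networks: Disappearance of bad basins," arXiv:1812.11039, 2018.

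[13] S. Liang, R. Sun, J. D. Lee, and R. Srikant, "Adding one neuron can eliminate all bad local minima," arXiv:1805.08671, 2018.

[14] J. Moody and C. Darken, "Fast learning in networks of locally-tuned processing units," *Neural Computation*, vol. 1, pp. 281–294, 1989.

[15] Q. Nguyen and M. Hein, "The loss surface of deep and wide neural networks," arXiv:1704.08045, 2017.

[16] T. Poston, C. Lee, Y. Choie, and Y. Kwon, "Local minima and backpropagation," in *International Joint Conference on Neural Networks*, pp. 173–176, 1991.

[17] D. Soudry and Y. Carmon, "No bad local minima: Data independent training error guarantees for multilayer neural networks," arXiv:1605.08361, 2016.

[18] L. Venturi, A. S. Bandeira, and J. Bruna, "Spurious valleys in two-layer neural network optimization landscapes," arXiv:1802.06384, 2018.

[19] A. J. Wilkie, "Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function," *Journal of the American Mathematical Society*, vol. 9, pp. 1051–1094, 1996.

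[20] X.-H. Yu and G.-A. Chen, "On the local minima free condition of backpropagation learning," *IEEE Transactions on Neural Networks*, vol. 6, no. 5, pp. 1300–1303, 1995.

[21] J. Zhang, Y. Zhang, M. Hong, R. Sun, and Z.-Q. Luo, "When expressivity meets trainability: Fewer than $n$ neurons can work," arXiv:2210.12001, 2022.
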